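# What the Error Vector Is Worth: The Exact Memory–Communication Trade-off in Distributed Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

There are two established ways to handle the error of a gradient compressor. Error feedback (EF) stores it, which costs memory. The induced compressor of Horváth and Richtárik transmits it, which costs bandwidth and variance. We determine the exact trade-off between these resources, over all algorithms, whenever the memory exceeds an explicit threshold. Let each worker keep $m$ bits per coordinate and send $r$ bits per coordinate per round. In high dimension, the optimal error of strongly convex stochastic optimization then exceeds the uncompressed optimum by the factor
$$1+\frac{4^{-m}}{4^r-1}.$$
It is attained by an induced compressor whose second message is stored instead of sent, that is, by a form of EF. The threshold is $m=\frac34\log_2\frac1r+O(1)$ for small $r$, and we locate it to within four bits. Below it, a non-Gaussian quantizer does strictly better on Gaussian problems. The lower bound rests on a new sharp entropy inequality for a running sum that is requantized at every step.

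## 1 Introduction

This paper is about solving
$$\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{i=1}^n f_i(x)\tag{1}$$
with $n$ workers, where worker $i$ can draw stochastic gradients of $f_i$ and reports to a master over a limited link. If $f$ is $\mu$-strongly convex and the gradient noise has variance $\sigma^2$, the best mean squared distance to the solution after $T$ uncompressed rounds is asymptotically $\sigma^2/(\mu^2nT)$. We ask by how much compression must increase it.

**Memory versus Communication.** An unbiased compressor multiplies this error by its second-moment parameter $\delta$. Error feedback (Seide et al., 2014; Stich & Karimireddy, 2020) avoids that factor, but keeps a full error vector on every worker. Horváth & Richtárik (2021) removed this vector with the *induced compressor* $\mathcal C_1(g)+\mathcal C_2(g-\mathcal C_1(g))$. They identified the noise term as the one place where EF may still win, and left open how to choose $\mathcal C_1$ and $\mathcal C_2$. Behind both points lies one question: given a number of bits to send and a number of bits to keep, what is the best algorithm?

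Intermediate designs exist. Li et al. (2023) compress the error vector and prove an upper bound in which the two compression errors multiply; see also Modoranu et al. (2024). Particular EF methods have been analyzed tightly (Thomsen et al., 2026). The standard lower bounds for bit-constrained gradients encode each sample without private memory and hold up to constant or logarithmic factors (Mayekar & Tyagi, 2020; Acharya et al., 2021; Kim, 2026). Memory alone is studied in the streaming literature (Braverman et al., 2020; Wu et al., 2026).

The closest problem in information theory is summing Gaussian sources along a chain of encoders. There, the bounds of Cuff et al. (2009) differ by a constant, and those of Yang et al. (2016) meet only as the distortion vanishes. Their obstacle is also ours: after one quantization, the law of the stored vector is unknown.

**Contributions.**

- **Exact Trade-off.** Above an explicit memory threshold, the optimal slowdown is exactly $1+4^{-m}/(4^r-1)$ (Theorem 1). The lower bound holds for every algorithm, dimension, horizon and number of workers.
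- **Stored Induced Compressor.** The optimum is attained by keeping the second message of a reweighted induced compressor (Section 3). This works for heterogeneous data and any noise of bounded variance.
- **A Sharp Entropy Inequality.** Our main tool bounds the entropy lost by requantization, with equality for Gaussians (Theorem 5).
- **A Phase Transition.** Four bits below the range in which we prove the lower bound, it fails on the same instances (Theorem 6).

## 2 With Enough Memory, Error Feedback is Exactly Optimal

We first fix the problem class and the class of algorithms.

**Assumption 1 (objective).** The function $f$ is $\mu$-strongly convex and every $\nabla f_i$ is $L$-Lipschitz. The minimizer satisfies $\|x^\star\|\le R$ and $\|\nabla f_i(x^\star)\|\le G$ for all $i$.

**Assumption 2 (oracle).** A call by worker $i$ at $x$ uses fresh independent randomness and returns $g$ with $\mathrm Eg=\nabla f_i(x)$ and $\mathrm E\|g-\nabla f_i(x)\|^2\le\sigma^2$.

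The *Gaussian quadratics* are the instances with $f_i(x)=\frac\mu2\|x-x^\star\|^2$ and noise $\mathcal N(0,\frac{\sigma^2}{d}I)$.

**Definition 1 ($(m,r)$-method).** In each of $T$ rounds, every worker makes one oracle call, sends one prefix-free message, and overwrites a private state of $\lfloor md\rfloor$ bits. Its actions may depend arbitrarily on its state, on shared randomness, and on all messages of all workers from earlier rounds. On every instance, each worker sends at most $rdT$ bits in expectation. The output $\hat x$ is a function of the messages and the shared randomness.

Computation, the downlink and the master's memory are thus free. Everything a worker retains privately between two oracle calls is counted, including a minibatch accumulator or a local model.

**Definition 2 (optimal slowdown).** With the infimum over $(m,r)$-methods and the supremum over instances,
$$\delta^\star(m,r)=\limsup_{d\to\infty}\ \limsup_{T\to\infty}\ \frac{\mu^2nT}{\sigma^2}\ \inf\ \sup\ \mathrm E\|\hat x-x^\star\|^2 .$$
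We write $\delta^\star_{\rm G}$ for the same quantity over Gaussian quadratics.

For $m\ge0$ and $r>0$, put
$$\omega(m,r)=\frac{4^{-m}}{4^r-1},\qquad m_\star(r)=\frac34\log_2\frac1{1-4^{-r}}-r .$$

**Theorem 1 (exact trade-off).**

1. *Always $\delta^\star_{\rm G}\le\delta^\star\le1+\omega$.*
2. *If $m\ge m_\star(r)+2$, or if $m=0$, then*
$$\delta^\star(m,r)=\delta^\star_{\rm G}(m,r)=1+\omega(m,r).$$
*More precisely, for all $d,n,T$, every $(m,r)$-method satisfies, over Gaussian quadratics,*
$$\sup\ \mathrm E\|\hat x-x^\star\|^2\ \ge\ \Big(\frac{\mu^2nT}{(1+\omega)\sigma^2}+\frac{\pi^2}{R^2}\Big)^{-1}.$$
3. *If $0<m\le m_\star(r)-2$, then $\delta^\star_{\rm G}(m,r)<1+\omega(m,r)$.*

Part 1 follows from Theorem 2, part 2 from Lemma 3 and Theorem 4, and part 3 from Lemma 3 and Theorem 6.

The formula joins the two methods compared by Horváth & Richtárik (2021). At $m=0$ it is the classical limit for unbiased compression (see Safaryan et al., 2022). At $m=\infty$ it is the uncompressed rate that EF attains. In the range of part 2, each extra bit of memory per coordinate divides the excess error by exactly four.

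Part 2 covers every $m\ge0$ when $r\ge2.1$. For one-bit messages it gives $1+4^{-m}/3$ for all $m\ge1.32$. For $r=0.01$, the optimal slowdown is about $73$ without memory and about $1.001$ with an 8-bit buffer.

The theorem also prices the choice between storing and sending. A memoryless method that sends all $m+r$ bits has optimal excess $1/(4^{m+r}-1)$. Keeping $m$ of these bits on the worker raises the excess by a factor of at most $1/(1-4^{-r})$, which is $4/3$ at $r=1$.

## 3 Stored Induced Compressor: Keeping the Second Message

**Spherical Compressors.** We use random spherical codes (Shannon, 1959). Draw $2^K$ independent uniform unit vectors from fresh shared randomness. Let $c(p)$ be the one best aligned with $p$. By symmetry, $\mathrm Ec(p)=\kappa\,p/\|p\|$ for some $\kappa\ge0$.

Round $\|p\|$ without bias to a neighbouring multiple $\rho$ of $\zeta=\sigma/d$, and set $\mathcal C(p)=\kappa\rho\,c(p)$. With $\alpha=1-\kappa^2$,
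$$\mathrm E\,\mathcal C(p)=(1-\alpha)p,\qquad 0\le\mathrm E\|\mathcal C(p)\|^2-(1-\alpha)\|p\|^2\le\zeta^2.\tag2$$
For a unit vector $u$ and $0<z<1$, the cap $\{c:\langle c,u\rangle\ge z\}$ has measure $(1-z^2)^{d/2+o(d)}$. Hence $\alpha=4^{-K/d}+o(1)$ when $d\to\infty$ and $K/d$ converges.

Let $\mathcal C_1$ use $K=\lfloor rd-\sqrt d\rfloor$ and let $\mathcal C_2$ use $K=\lfloor md\rfloor$, with parameters $\alpha_1$ and $\alpha_2$. Then
$$\lambda\,\mathcal C_1(p)+\mathcal C_2(p-\mathcal C_1(p)),\qquad \lambda=1+\frac{\alpha_1\alpha_2}{1-\alpha_1},\tag3$$
is an unbiased estimate of $p$. It is an induced compressor in which the debiasing weight sits on the first message. We send the first message and add the second to the next gradient.

> **Algorithm 1.** Start from $x=0$ and shifts $b_i=0$. Epoch $j=1,2,\dots$ lasts $P=d$ rounds.
>
> *Worker side.* Set $e=0$. In each round:
> 1. obtain $g$ at $x$ and form $p=g-b_i+e$;
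> 2. send $\Delta=\mathcal C_1(p)$;
> 3. store $e\leftarrow\mathcal C_2(p-\Delta)$.
>
> In the last round of the epoch, send $e$ as well.
>
> *Master side.* Form $\hat g_i=b_i+\frac1P(\lambda\sum\Delta+e)$ from the messages of worker $i$. Update
> $$x\leftarrow x-\frac1{\mu jn}\sum_i\hat g_i,\qquad b_i\leftarrow b_i+\frac1j(\hat g_i-b_i).$$

Both rounded norms are sent in every round with an Elias code, so the private state is just the index chosen by $\mathcal C_2$. The shifts, taken from DIANA (Mishchenko et al., 2019), are held by the master. The worker's recursion is that of Li et al. (2023), except that $\mathcal C_2$ is contractive and its bias is repaired by $\lambda$.

**Theorem 2 (convergence of Algorithm 1).** *Let Assumptions 1–2 hold. For large $d$, and then for large $T$, Algorithm 1 is an $(m,r)$-method. Uniformly over instances,*
$$\mathrm E\|\hat x-x^\star\|^2\le\Big(\lambda+\frac{3\lambda^2}{d^2}\Big)\frac{\sigma^2}{\mu^2nT}+O\Big(\frac{\log^2T}{T^2}\Big),$$
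*and $\lambda\to1+\omega(m,r)$ as $d\to\infty$.*

## 4 Lower Bound: Accounting for Requantization

**Reduction to Summation.** On a Gaussian quadratic, a worker's task is to convey the sum of its samples.

**Definition 3 ($(m,r)$-code).** Let $Z_1,\dots,Z_T$ be independent $\mathcal N(0,I_d)$ vectors and let $y_0$ be an independent seed. In round $k$, a code computes a state $M_k$ and a discrete message $y_k$ from $(M_{k-1},y_0,\dots,y_{k-1},Z_k)$, where $M_0$ is constant. Each state takes at most $2^{md}$ values, and $H(y_1,\dots,y_T\mid y_0)$ is at most $rdT$ bits. With $\Sigma=\sum_kZ_k$, the *loss* of the code is
$$\bar\varepsilon=\frac1{dT}\,\mathrm E\big\|\Sigma-\mathrm E[\Sigma\mid y_0,\dots,y_T]\big\|^2 .$$

The next lemma follows the Fisher information approach of Barnes et al. (2020).

**Lemma 3.** *(a) If all $(m,r)$-codes have loss at least $\varepsilon$, then every $(m,r)$-method has worst-case error at least $\big(\frac{(1-\varepsilon)\mu^2nT}{\sigma^2}+\frac{\pi^2}{R^2}\big)^{-1}$ on Gaussian quadratics.*

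*(b) Suppose some $(m,r)$-code in dimension $d\ge1/r$, with messages of $\lfloor rd\rfloor$ bits, has loss at most $\varepsilon<1$. Then some $(m,r)$-method has error at most $\frac{1+o(1)}{1-\varepsilon}\cdot\frac{\sigma^2}{\mu^2nT}$ on Gaussian quadratics in that dimension, as $T\to\infty$.*

**Theorem 4.** *If $m\ge m_\star(r)+2$ or $m=0$, every $(m,r)$-code has loss at least $\omega/(1+\omega)$.*

**An Entropy Inequality.** It is natural to follow the entropy of the worker's estimate given the messages, as in rate-limited control (Kostina & Hassibi, 2019). A fresh sample raises this entropy, a message lowers it by at most its length, and the memory caps it.

However, requantization can lower the entropy cheaply by making the law lumpy at fine scales. We add a correction that restores the entropy hidden in such lumps. The correction is convex in the law, so on average no message can reduce it.

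Call $U:\mathbb R^d\to\mathbb R$ *$s$-admissible* if $\int e^{-U}=1$ and $\frac{\|x\|^2}{2s}-U(x)$ is convex. With $h$ the differential entropy in nats, define
$$\Phi_s(X)=\inf\{\mathrm EU(X):U\text{ is }s\text{-admissible}\},\qquad\Phi_0=h .$$
Thus $\Phi_s-h$ is the Kullback–Leibler distance to the admissible densities.

**Theorem 5.** *Let $0<\varepsilon\le N_0$ and $N=N_0+1-\varepsilon$, and assume $16\,\varepsilon\sqrt N\le1-\varepsilon$. Put*
$$\Psi(X)=8\int_0^{N_0/8}\big(\Phi_s(X)-h(X)\big)\,ds .$$
*Let $W$ have finite second moment and finite entropy, let $B=\mathrm E[W\mid B]$, and let $Z\sim\mathcal N(0,I_d)$ be independent of $B$. Then*
$$\begin{aligned}&N\big[h(B+Z)-h(W)\big]+\Psi(B+Z)-\Psi(W)+(1-\varepsilon)\,I(W;B)+\frac{\mathrm E\|W-B\|^2}{2\varepsilon}\\&\qquad\ge\ \frac d2\Big[N\ln\frac N{N_0}+(1-\varepsilon)\ln\frac{N_0}\varepsilon+1\Big].\end{aligned}\tag4$$

Equality holds when $B\sim\mathcal N(0,(N_0-\varepsilon)I)$ and $W-B\sim\mathcal N(0,\varepsilon I)$ are independent. In the application, $W$ is the vector the worker would like to remember, $B$ is what it remembers, and $Z$ is its next sample.

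## 5 Extensions

**Below the Threshold.** With less memory, a worker can profit from making its quantization error depend on the stored value. This imprints a faint ripple on the law of the state, and the ripple shortens the next message. Hermite perturbations were used to refute Gaussian optimality in other problems by Abbe & Zheng (2012).

**Theorem 6.** *If $0<m\le m_\star(r)-2$, there is $\varepsilon_1<\omega/(1+\omega)$ such that, for all large $d$, some $(m,r)$-code with messages of $\lfloor rd\rfloor$ bits has loss at most $\varepsilon_1$.*

**How Much Can Be Gained.** The gain is of lower order until the memory approaches $\frac12\log_2\frac1r$.

**Theorem 7.** *If $r\to0$ and $\omega(m,r)\ln\frac1r\to0$, then $\delta^\star-1$ and $\delta^\star_{\rm G}-1$ both equal $(1-o(1))\,\omega(m,r)$.*

## 6 Conclusion

Unbiased compression and error feedback are the two ends of one family of methods. Above the threshold, no algorithm improves on this family, even in the constant.

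The exact slowdown for $0<m<m_\star(r)+2$ remains open. So does the question whether the gain of Theorem 6 survives for worst-case noise. Our upper bound uses exponentially large codebooks, and attaining it efficiently is left for future work.

# Appendix

## A Proofs

For a random vector or matrix we write $|X|=(\mathrm E\|X\|^2)^{1/2}$, using the Frobenius norm for matrices. We put $h_\nu=\frac d2\ln(2\pi e\nu)$. If $X$ has density $e^{-U}$, its Fisher information is $J(X)=|\nabla U(X)|^2$. The letter $Z$ denotes an independent standard Gaussian vector.

### A.1 Proof of Theorem 2

**One round.** Let $q=\alpha_1(1-\alpha_2)$, so that $\lambda(1-\alpha_1)=1-q$. Fix $p$ and let $e^+$ be the new buffer. By (2), $\mathrm E\langle\Delta,p-\Delta\rangle\le0$ and $|p-\Delta|^2\le\alpha_1\|p\|^2+\zeta^2$. Therefore
$$\mathrm Ee^+=qp,\qquad|e^+|^2\le q\|p\|^2+2\zeta^2,\qquad\mathrm E\langle\Delta,e^+\rangle\le0 .$$
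So $\hat p=\lambda\Delta+e^+$ has mean $p$, and
$$|\hat p-p|^2\le(\lambda-1)(1-q)\|p\|^2+(\lambda^2+2)\zeta^2 .\tag5$$

**One epoch.** Condition on the past and let $u=\nabla f_i(x)-b_i$. Since $\mathrm Ee_{k+1}=q(u+\mathrm Ee_k)$, we have $\|\mathrm Ee_k\|\le\frac q{1-q}\|u\|$. The new gradient is independent of $e_k$, so $|p_k|^2\le|e_k|^2+\sigma^2+\frac2{1-q}\|u\|^2$. By induction,
$$(1-q)|p_k|^2\le\sigma^2+2\zeta^2+\tfrac2{1-q}\|u\|^2 .\tag6$$
Telescoping gives
$$P\big(\hat g_i-\nabla f_i(x)\big)=\sum_k\big(g_k-\nabla f_i(x)\big)+\sum_k(\hat p_k-p_k),$$
which is a sum of martingale differences. By (5) and (6), $\hat g_i$ is unbiased with variance at most $(\lambda'\sigma^2+C\|u\|^2)/P$, where $\lambda'=\lambda+3\lambda^2/d^2$. Here and below, $C$ depends on neither $T$ nor the instance. The estimates of different workers are conditionally independent.

**All epochs.** Let $\rho_j=|x^j-x^\star|^2$, $\beta_j=\frac1n\sum_i|b_i^j-\nabla f_i(x^\star)|^2$ and $z_j=\beta_j+L^2\rho_j$. Put $A=\lambda'\sigma^2/(\mu^2nP)$. Assumption 1 gives
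$$\rho_{j+1}\le\Big(1-\frac2j\Big)\rho_j+\frac{A+Cz_j}{j^2},\qquad\beta_{j+1}\le\Big(1-\frac1j\Big)\beta_j+\frac{L^2\rho_j}j+\frac{C(1+z_j)}{j^2}.$$
Hence $z_{j+1}\le(1-1/j)z_j+C(1+z_j)/j^2$. This shows first that $z_j$ is bounded, and then that $z_j=O(\log j/j)$.

Multiplying the first recursion by $j(j-1)$ and summing yields $\rho_{j+1}\le A/j+O(\log^2j/j^2)$. Take $j=\lfloor T/P\rfloor$.

**Bits.** The average of $\mathrm E\|u\|^2$ over the epochs tends to zero. So, by (6) and Jensen's inequality, the two norms cost $O(\log d)$ bits per round on average once $T$ is large. Sending $e$ once per epoch costs at most $m$ bits per round. For large $d$, both fit into the spare $\sqrt d$ bits. ∎

### A.2 Proof of Lemma 3

On a Gaussian quadratic, a call at any point is equivalent to observing $\theta+Z$, where $\theta=\mu\sqrt d\,x^\star/\sigma$.

**(a)** Let $Y$ consist of the shared randomness and all messages. Let $\Sigma_i$ be the sum of the noise vectors of worker $i$. The score of $Y$ with respect to $\theta$ is $\sum_iS_i$, where $S_i=\mathrm E[\Sigma_i\mid Y]$.

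For fixed shared randomness, the inputs that produce a given transcript form a product set across workers. So the $\Sigma_i$ are independent given $Y$, and $\mathrm E\langle S_i,S_j\rangle=\mathrm E\langle\Sigma_i,\Sigma_j\rangle=0$ for $i\ne j$.

Fix $\theta$. Worker $i$ is an $(m,r)$-code whose seed consists of the shared randomness and the samples of the other workers. Its seed and messages determine $Y$, so $|S_i|^2\le(1-\varepsilon)dT$. The Fisher information of $Y$ about $x^\star$ thus has trace at most $\mathcal I=(1-\varepsilon)\mu^2nTd^2/\sigma^2$.

The van Trees inequality (Gill & Levit, 1995) bounds the Bayes risk below by $d^2/(\mathcal I+\mathcal I_0)$, where $\mathcal I_0$ is the Fisher information of the prior. The product of squared-cosine densities on $[-R/\sqrt d,R/\sqrt d]^d$ has $\mathcal I_0=\pi^2d^2/R^2$. This proves (a).

**(b)** Let the code have $P$ rounds. Fix a seed for which its loss $\bar\varepsilon$ is at most $\varepsilon$. Its decoder $S=\mathrm E[\Sigma\mid y]$ takes finitely many values, and $\mathrm E\langle S,\Sigma\rangle=|S|^2=(1-\bar\varepsilon)Pd$.

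Spend $\lceil T^{3/4}\rceil$ rounds sending signs of single coordinates. Inverting the Gaussian distribution function on a bounded range gives an estimate $\tilde\theta$ for which $u=\theta-\tilde\theta$ satisfies $\mathrm E\|u\|^4=O(T^{-3/2})$.

In each later block of $P$ rounds, every worker runs the code on the inputs $O(u+Z_k)$, with a fresh uniformly random orthogonal matrix $O$. The master forms $A=O^\top S/((1-\bar\varepsilon)P)$. The moments of $A$ are Gaussian convolutions of bounded functions, so they have bounded derivatives in $u$. At $u=0$ the mean of $A$ is zero, and its Jacobian is
$$\frac{\mathrm E[O^\top S\Sigma^\top O]}{(1-\bar\varepsilon)P}=I .$$
Hence $\mathrm E_uA=u+O(\|u\|^2)$ and $\mathrm E_u\|A\|^2=\frac d{(1-\bar\varepsilon)P}+O(\|u\|)$. Adding the average of all the $A$'s to $\tilde\theta$ estimates $\theta$ with error at most $(1+o(1))\,d/((1-\bar\varepsilon)nT)$. Rescaling gives (b). ∎

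### A.3 Proof of Theorem 4

We may take $M_T$ constant. Write $y_{\le k}=(y_0,\dots,y_k)$ and $H_k=H(y_k\mid y_{<k})$. Set $B_0=0$ and
$$X_k=B_{k-1}+Z_k,\qquad B_k=\mathrm E[X_k\mid M_k,y_{\le k}],\qquad V_k=X_k-B_k .$$
The vector $V_k$ has mean zero given $(M_k,y_{\le k},Z_{k+1},\dots,Z_T)$. These variables determine all messages and all later $V$'s. Since $\Sigma-B_T=\sum_kV_k$, it follows that $B_T=\mathrm E[\Sigma\mid y_{\le T}]$ and
$$\sum_k|V_k|^2=\bar\varepsilon\,dT .$$
This is the accumulation of distortion observed by Yang et al. (2016).

Because Gaussians maximize entropy, $h(X_k\mid y_{<k})\le h_{|V_k|^2/d}+md\ln2+H_k$. Averaging over $k$ gives
$$\frac1T\sum_kh(X_k\mid y_{<k})\le h_{\bar\varepsilon}+(m+r)d\ln2 .\tag7$$
The left side is at least $h_1$, so $\bar\varepsilon\ge4^{-m-r}$. This settles the case $m=0$.

Now let $m\ge m_\star(r)+2$. Put $\varepsilon=\omega/(1+\omega)$ and $N_0=4^m\varepsilon$. Then
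$$N=N_0+1-\varepsilon=4^rN_0=\frac{1-\varepsilon}{1-4^{-r}},\qquad\varepsilon\sqrt N=4^{m_\star(r)-m}(1-\varepsilon)^{3/2},$$
so Theorem 5 applies. Apply it to $(W,B)=(X_k,B_k)$ conditionally on $y_{\le k}$, take expectations, and sum over $k$. With a fictitious sample $Z_{T+1}$, both $X_1$ given $y_0$ and $X_{T+1}$ given $y_{\le T}$ are translates of a standard Gaussian. The boundary terms in the first two sums below therefore cancel.

- Since $h(X_k\mid y_{\le k})\ge h(X_k\mid y_{<k})-H_k$, the entropy differences sum to at most $\sum_kH_k\le\frac{dT}2\ln\frac N{N_0}$.
- By property (P1) below, conditioning on $y_k$ does not decrease $\Psi$ on average. So the differences of $\Psi$ sum to at most zero.
- Each mutual information is at most $md\ln2=\frac d2\ln\frac{N_0}\varepsilon$.

What remains of (4) is $\sum_k|V_k|^2/(2\varepsilon)\ge dT/2$, that is, $\bar\varepsilon\ge\varepsilon$. ∎

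### A.4 Proof of Theorem 5

If $U$ is $s$-admissible, then at every $x$ there is a vector $v$, equal to $\nabla U(x)$ almost everywhere, such that
$$U(y)\le U(x)+\langle v,y-x\rangle+\frac{\|y-x\|^2}{2s}\quad\text{for all }y .\tag8$$
Integrating $e^{-U(y)}$ over $y$ gives
$$U(x)\ge c_s+\tfrac s2\|v\|^2,\qquad c_s=\tfrac d2\ln(2\pi s).\tag9$$

The functional $\Phi_s$ is translation invariant, nondecreasing in $s$, and finite for $s>0$ on square-integrable vectors. We use three further properties.

**(P1)** Mixtures of $s$-admissible densities are $s$-admissible, because sums of log-convex functions are log-convex. By joint convexity of relative entropy, $\Phi_s-h$ is convex under countable mixtures.

**(P2)** For the same reason, the density of $X+\sqrt tZ$ is $t$-admissible. For this vector, $\Phi_s=h$ whenever $s\le t$.

**(P3)** If $\mathrm E[\eta\mid X]=0$, then $\Phi_s(X)\ge h(X+\eta)-|\eta|^2/(2s)$. Indeed, for admissible $U$, the inequalities of Gibbs and Jensen give $h(X+\eta)\le\mathrm EU(X+\eta)\le\mathrm EU(X)+|\eta|^2/(2s)$.

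The first lemma shows that (P3) is attained. It is an analogue of the log-concave projection of Dümbgen et al. (2011).

**Lemma 8.** *Let $X$ have a density and finite second moment, and let $s>0$. Then $\Phi_s(X)$ is attained by some $U$. There is $\eta$ with $\mathrm E[\eta\mid X]=0$ such that $\hat X=X+\eta$ has density $e^{-U}$, finite second moment and finite Fisher information. Moreover,*
$$\Phi_s(X)=h(\hat X)-\frac{|\eta|^2}{2s},\qquad\nabla U(\hat X)=\nabla U(X)+\frac\eta s\quad\text{a.s.}$$

*Proof.* By (8) and (9), $U(y)\le2U(x)-c_s+\|y-x\|^2/s$. Averaging over $x=X$ shows that a minimizing sequence satisfies $c_s\le U(y)\le C(1+\|y\|^2)$. By compactness of locally bounded families of convex functions, a subsequence converges locally uniformly. The limit $U$ has $\mathrm EU(X)=\Phi_s(X)$ and $\int e^{-U}\le1$. The integral equals one, since otherwise normalizing would lower the objective.

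Let $\psi=\|x\|^2/(2s)-U$ and let $\hat X$ have density $e^{-U}$. For Lipschitz convex $\varphi$ and $0<\tau\le1$, the function $U+\tau(\psi-\varphi)$ is admissible after normalization. Its normalizing constant is finite by Hölder's inequality. Optimality of $U$ gives
$$\mathrm E(\psi-\varphi)(X)\ \ge\ -\tfrac1\tau\ln\mathrm Ee^{-\tau(\psi-\varphi)(\hat X)}\ \ge\ \mathrm E\,\frac{1-e^{-\tau(\psi-\varphi)(\hat X)}}\tau .$$
By monotone convergence as $\tau\downarrow0$, we get $\mathrm E(\psi-\varphi)(X)\ge\mathrm E(\psi-\varphi)(\hat X)$.

Taking $\varphi=0$ gives $\mathrm E\psi(\hat X)\le\mathrm E\psi(X)$. So $\hat X$ has finite relative entropy with respect to $\mathcal N(0,sI)$, and hence a finite second moment. By (9), $J(\hat X)$ and $|\nabla U(X)|$ are finite.

Multiplying $\varphi$ by a large constant gives $\mathrm E\varphi(X)\le\mathrm E\varphi(\hat X)$ for all Lipschitz convex $\varphi$. By the theorem of Strassen (1965), there is then a coupling with $\mathrm E[\hat X\mid X]=X$.

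In this coupling, the nonnegative variable $\psi(\hat X)-\psi(X)-\langle\nabla\psi(X),\eta\rangle$ has nonpositive mean, so it vanishes. Therefore $\mathrm E\psi(\hat X)=\mathrm E\psi(X)$, and $\nabla\psi(X)$ is a subgradient of $\psi$ at $\hat X$. Since $\hat X$ has a density, $\nabla\psi(\hat X)=\nabla\psi(X)$. These two facts are the claimed identities. ∎

The second lemma is a stability estimate for the logarithmic Sobolev inequality. It combines the martingale used by Eldan et al. (2020) with the transport proof of Cordero-Erausquin (2002).

**Lemma 9.** *Let $X$ have density $e^{-U}$ with $U$ locally Lipschitz, and let $|X|$ and $J(X)$ be finite. For $\nu>0$ put*
$$\mathcal D_\nu(X)=h(X)-h_\nu+\tfrac12\big(\nu J(X)-d\big).$$
*There is a $\sqrt2$-Lipschitz map $\Gamma$ whose Jacobian $D\Gamma$ is $\sqrt{2/\nu}$-Lipschitz in Frobenius norm, such that*
$$\frac1{4\nu}\big|\nu\nabla U(X)-\Gamma(X)\big|^2+\frac13\big|D\Gamma(X)-I\big|^2\le\mathcal D_\nu(X).$$

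*Proof.* Let $X_u$ be Brownian motion started at $X$, with density $e^{-U_u}$. Put $\Lambda_u=(\nu+u)\nabla U_u(X_u)-X_u$. The standard identities
$$\nabla U_u(X_u)=\mathrm E[\nabla U(X)\mid X_u]=\tfrac1u\,\mathrm E[X_u-X\mid X_u]$$
give $\Lambda_u=\mathrm E[\Lambda_0\mid X_u]$. By the Markov property, $|\Lambda_u|^2$ is nonincreasing. Also
$$|\Lambda_u|^2=(\nu+u)^2J(X_u)-2(\nu+u)d+|X|^2+ud .$$
Together with de Bruijn's identity $\partial_uh(X_u)=\frac12J(X_u)$, this gives $d\,\mathcal D_{\nu+u}(X_u)=d|\Lambda_u|^2/(2(\nu+u))$. Hence, for $Y=X_\nu$,
$$\mathcal D_\nu(X)\ge\mathcal D_{2\nu}(Y)+\frac1{4\nu}|\Lambda_0-\Lambda_\nu|^2 .\tag{10}$$

Caffarelli's theorem states that the Brenier map from a smooth density $e^{-F}$ with $\nabla^2F\preceq\kappa I$ to $\mathcal N(0,vI)$ is $\sqrt{\kappa v}$-Lipschitz (Caffarelli, 2000; for this form see Chewi & Pooladian, 2023). By (P2), the Brenier map $\Gamma_0$ from $Y$ to $\mathcal N(0,2\nu I)$ therefore satisfies $0\preceq D\Gamma_0\preceq\sqrt2I$.

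Change of variables gives $h_{2\nu}=h(Y)+\mathrm E\ln\det D\Gamma_0(Y)$. Integration by parts gives $\mathrm E\langle\nabla U_\nu(Y),\Gamma_0(Y)\rangle=\mathrm E\operatorname{tr}D\Gamma_0(Y)$. Expanding the square, we obtain
$$\mathcal D_{2\nu}(Y)=\frac1{4\nu}\big|\Lambda_\nu+Y-\Gamma_0(Y)\big|^2+\mathrm E\big[\operatorname{tr}D\Gamma_0(Y)-d-\ln\det D\Gamma_0(Y)\big].$$
Now $x-1-\ln x\ge(x-1)^2/3$ on $(0,\sqrt2]$, and $\Lambda_0-\Lambda_\nu$ is orthogonal to functions of $Y$. So (10) yields
$$\frac1{4\nu}\big|\Lambda_0+Y-\Gamma_0(Y)\big|^2+\frac13\big|D\Gamma_0(Y)-I\big|^2\le\mathcal D_\nu(X).$$
Set $\Gamma(x)=\mathrm E\,\Gamma_0(x+\sqrt\nu Z)$ and apply Jensen's inequality conditionally on $X$. Finally, $D\Gamma(x)=\nu^{-1/2}\mathrm E[\Gamma_0(x+\sqrt\nu Z)Z^\top]$, so Bessel's inequality gives the Lipschitz bound for $D\Gamma$. ∎

We now prove the theorem. Write $S=N_0/8$.

**Step 1: two estimates.** Let $X=X_0+\sqrt tZ$ with $t>0$ and $|X_0|<\infty$. Let $\nu\ge N_0$ and $0\le s\le S$. Take $(U,\eta,\hat X)$ from Lemma 8. For $s\le t$, including $s=0$, we have $\eta=0$ and $e^{-U}$ is the density of $X$.

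Apply Lemma 9 to $\hat X$. Write $\mathcal D=\mathcal D_\nu(\hat X)$ and $\varrho=\nu\nabla U(\hat X)-\Gamma(\hat X)$. For $s>0$, since $\mathrm E[\eta\mid X]=0$,
$$\mathrm E\langle\varrho,\eta\rangle=\frac\nu s|\eta|^2-\mathrm E\langle\Gamma(\hat X)-\Gamma(X),\eta\rangle\ge\frac\nu s\Big(1-\frac{\sqrt2}8\Big)|\eta|^2 .$$
As $|\varrho|^2\le4\nu\mathcal D$, this gives
$$|\eta|^2\le6s^2\mathcal D/\nu .\tag{11}$$

Next suppose $t\le\nu$, and decompose
$$F:=\nu\nabla U(X)-X=\mathrm E\big[\varrho+\Gamma(\hat X)-\Gamma(X)\,\big|\,X\big]+\big(\Gamma(X)-X\big).$$
The first term has norm at most $|\varrho|+\sqrt2|\eta|$. By the Gaussian Poincaré inequality, the second deviates from its mean given $X_0$ by at most
$$\sqrt t\,|D\Gamma(X)-I|\le\sqrt\nu\,|D\Gamma(\hat X)-I|+\sqrt2|\eta| .$$
Lemma 9 and Cauchy–Schwarz give $|\varrho|+\sqrt\nu\,|D\Gamma(\hat X)-I|\le\sqrt{7\nu\mathcal D}$. By (11), $2\sqrt2|\eta|\le\frac12\sqrt{3\nu\mathcal D}$. Hence
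$$\big|F-\mathrm E[F\mid X_0]\big|^2\le13\,\nu\mathcal D .\tag{12}$$

**Step 2: a monotone quantity.** For $\nu\ge N_0$, let $\pi_\nu$ be the probability measure with density $8/\nu$ on $(0,S]$ and an atom of mass $1-N_0/\nu$ at $0$. Define
$$\mathcal L(X,\nu)=\nu\big(h(X)-h_\nu\big)+\Psi(X)=\nu\int\big(\Phi_s(X)-h_\nu\big)\,\pi_\nu(ds).$$
Let $X_t=X_0+\sqrt tZ$ for $t>0$, and let $\nu=\nu_t\ge N_0$ increase at unit speed. Abbreviate $\Phi_s=\Phi_s(X_t)$.

Using the optimal $\eta$ of Lemma 8 in (P3) at other values of $s$ shows that $\Phi_s$ has a supporting line at every point, as a function of $1/s$. So it is convex in $1/s$, and it is constant for $s\le t$. It is therefore absolutely continuous in $s$, and for almost every $s$,
$$\partial_s\Phi_s=\frac{|\eta|^2}{2s^2},\qquad\partial_s(s\Phi_s)=h(\hat X).$$
Using the same $\eta$ at a later time gives
$$\Phi_s(X_{t+u})-\Phi_s(X_t)\ge h(\hat X+\sqrt uZ)-h(\hat X).$$
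So $\Phi_s$ is nondecreasing in $t$, and $\partial_t\Phi_s\ge\frac12J(\hat X)$ wherever the derivative exists. Consequently the measurable function
$$\mathcal D_{s,t}:=\partial_s(s\Phi_s)-h_\nu+\nu\,\partial_t\Phi_s-\frac d2$$
is almost everywhere at least $\mathcal D_\nu(\hat X)\ge0$, with equality at $s=0$. It may thus replace $\mathcal D$ in (11) and (12). Put $\bar{\mathcal D}_t=\int\mathcal D_{s,t}\,\pi_\nu(ds)$.

The increment of a monotone function is at least the integral of its derivative. By Fubini's theorem, increments of $\mathcal L(X_t,\nu_t)$ are therefore at least the integrals of
$$8\int_0^S\Big(\partial_t\Phi_s-\frac d{2\nu}\Big)ds+(\Phi_0-h_\nu)+(\nu-N_0)\Big(\partial_t\Phi_0-\frac d{2\nu}\Big)=\bar{\mathcal D}_t-\frac{N_0}\nu(\Phi_S-\Phi_0).$$
By (11), $\Phi_S-\Phi_0\le\frac3\nu\int_0^S\mathcal D_{s,t}\,ds\le\frac38\bar{\mathcal D}_t$. We conclude that
$$\mathcal L(X_{t_2},\nu_{t_2})-\mathcal L(X_{t_1},\nu_{t_1})\ge\frac58\int_{t_1}^{t_2}\bar{\mathcal D}_t\,dt\ge0 .\tag{13}$$

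**Step 3: replacing the discarded part by a Gaussian.** This step refines the Wasserstein continuity argument of Polyanskiy & Wu (2016). We may assume $I(W;B)<\infty$. Let $V=W-B$ and
$$D=\mathrm E\,\mathrm{KL}\big(\mathrm{Law}(V\mid B)\,\big\|\,\mathcal N(0,\varepsilon I)\big)=h_\varepsilon+\frac{|V|^2-\varepsilon d}{2\varepsilon}-h(W)+I(W;B).$$
The inequality of Talagrand (1996) states that $W_2^2(\cdot,\mathcal N(0,\varepsilon I))\le2\varepsilon\,\mathrm{KL}(\cdot\,\|\,\mathcal N(0,\varepsilon I))$. Applied conditionally on $B$, it gives a standard Gaussian $Z'$, independent of $B$, such that $\xi=V-\sqrt\varepsilon Z'$ satisfies
$$\mathrm E[\xi\mid B]=0,\qquad w^2:=|\xi|^2\le2\varepsilon D .$$

The hypotheses give $N\ge1$ and hence $\varepsilon\le1/16$. For $t\in[\frac12,1]$ put $\nu=\nu_t=N_0+t-\varepsilon$, so that $t\le\nu\le N$. Let
$$X_t=B+\sqrt\varepsilon Z'+\sqrt{t-\varepsilon}\,Z .$$
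Then $X_t$ is $B$ plus independent $\mathcal N(0,tI)$ noise, while $X_t+\xi=W+\sqrt{t-\varepsilon}\,Z$. From now on $\mathcal D_{s,t}$ refers to the flow started at $X_0=B$.

The optimal $U$ for $X_t$ at scale $s$ is $\max(s,t)$-admissible. By (8),
$$\nu\big[\Phi_s(X_t+\xi)-\Phi_s(X_t)\big]\le\mathrm E\langle F,\xi\rangle+\mathrm E\langle X_t,\xi\rangle+\frac{\nu w^2}{2\max(s,t)} .$$
We bound the three terms in turn.

- Given $B$, the vector $F$ is a function of a Gaussian whose correlation with $Z'$ is $\sqrt{\varepsilon/t}$. Its Hermite expansion shows that $|\mathrm E[F\mid B,Z']-\mathrm E[F\mid B]|\le\sqrt{\varepsilon/t}\,|F-\mathrm E[F\mid B]|$. Since $Z$ is independent of $(B,Z',\xi)$ and $\mathrm E[\xi\mid B]=0$, (12) gives $\mathrm E\langle F,\xi\rangle\le w\sqrt{13\varepsilon N\mathcal D_{s,t}/t}$.
- Directly, $\mathrm E\langle X_t,\xi\rangle=\mathrm E\langle\sqrt\varepsilon Z',\xi\rangle=\frac12(|V|^2-\varepsilon d-w^2)$.
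- Since $\max(s,t)\ge\sqrt{s/2}$, we have $\int\frac{\nu\,\pi_\nu(ds)}{\max(s,t)}\le16\sqrt{2S}+\frac{t-\varepsilon}t\le8\sqrt N+1$.

Integrating against $\pi_\nu$, we find for almost every $t$ that
$$\mathcal L(X_t+\xi,\nu)-\mathcal L(X_t,\nu)\le w\sqrt{13\varepsilon N\bar{\mathcal D}_t/t}+4\sqrt Nw^2+\tfrac12\big(|V|^2-\varepsilon d\big).\tag{14}$$

**Step 4: averaging over the time of replacement.** Apply (13) to the flow started at $W$. By Lemma 8 and (P3), $\Phi_s(W+\sqrt uZ)\ge\Phi_s(W)$, so we may let the initial time tend to zero. This gives $\mathcal L(W,N_0)\le\mathcal L(X_t+\xi,\nu_t)$.

Apply (13) also to the flow started at $B$, between times $t$ and $1$. Together with (14), the quantity
$$Q=\mathcal L(W,N_0)-\mathcal L(B+Z,N)-\tfrac12\big(|V|^2-\varepsilon d\big)$$
satisfies, for almost every $t\in[\frac12,1]$,
$$Q\le4\sqrt Nw^2+w\sqrt{13\varepsilon N\bar{\mathcal D}_t/t}-\frac58\int_t^1\bar{\mathcal D}_u\,du .$$
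Average over $t$ with density $4(2t-1)$, and write $x_t=(2t-1)\bar{\mathcal D}_t^{1/2}$. Maximizing the resulting quadratic in $x_t$ gives
$$Q\le4\sqrt Nw^2+\int_{1/2}^1\Big(4w\sqrt{\frac{13\varepsilon N}t}\,x_t-\frac58x_t^2\Big)dt\le\Big(4\sqrt N+\frac{416\ln2}5\,\varepsilon N\Big)w^2 .$$
Finally, $w^2\le2\varepsilon D$ and $\varepsilon\sqrt N\le(1-\varepsilon)/16$, so
$$Q\le\big(8\varepsilon\sqrt N+116\,\varepsilon^2N\big)D\le(1-\varepsilon)D .$$
Substituting the definitions of $Q$, $\mathcal L$ and $D$ gives (4). ∎

### A.5 Proof of Theorem 6

Define $\varepsilon,N_0,N$ as in Section A.3. Put $a=4^{-r}=N_0/N$, $\theta=4^{-m}=\varepsilon/N_0$ and $v=N_0-\varepsilon>0$. Let
$$j=\Big\lceil\frac1{1-a}\Big\rceil,\qquad p_k=\binom jk\theta^k(1-\theta)^{j-k},\qquad p=\sum_{k=2}^jp_k .$$

**A numerical inequality.** With $x=\sqrt{1-a}$, the hypothesis reads $a\theta\ge16x^3$. Hence $x\le0.4$, $j\ge7$ and $a^j\ge a^2/e\ge1/4$.

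Two successes occur in $j$ trials if each of two disjoint groups of $\lfloor j/2\rfloor\ge3j/7$ trials contains one. So $p\ge(1-e^{-48x/7})^2\ge5x^2$, where the last step uses concavity on $[0,0.4]$. Therefore
$$p\,a^j>1-a .\tag{15}$$

**A perturbed scalar chain.** Let $\gamma_u$ be the $\mathcal N(0,u)$ density on $\mathbb R$. For $\tau>0$ define
$$\partial_\tau f(x)=\frac{f(x+i\tau)-f(x-i\tau)}{2i\tau}.$$
The ratio $\partial_\tau^k\gamma_u/\gamma_u$ is a real trigonometric polynomial, and so is bounded. As $\tau\to0$ it converges in $L^2(\gamma_u)$ to the Hermite polynomial $\gamma_u^{(k)}/\gamma_u$, whose squared norm is $k!/u^k$. Fourier transforms show that $\partial_\tau^k\gamma_u*\partial_\tau^l\gamma_{u'}=\partial_\tau^{k+l}\gamma_{u+u'}$, and that the moments of $\partial_\tau^k\gamma_u$ of order below $k$ vanish.

For fixed $\tau$ and small $c>0$, let $(B,V)$ have the density
$$(\gamma_v+c\,\partial_\tau^j\gamma_v)\otimes\gamma_\varepsilon-\frac cp\sum_{k=2}^jp_k\,\partial_\tau^{j-k}\gamma_v\otimes\partial_\tau^k\gamma_\varepsilon .$$
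Then $\mathrm E[V\mid B]=0$ and $\mathrm EV^2=\varepsilon$, and $W=B+V$ is exactly $\mathcal N(0,N_0)$. The variable $X=B+Z$ has variance $N$ and density
$$\gamma_N+c\,\partial_\tau^j\gamma_N=(\gamma_{1-\varepsilon}+c\,\partial_\tau^j\gamma_{1-\varepsilon})*\gamma_{N_0}.$$
So we can also write $X=Y+W'$, with $W'\sim\mathcal N(0,N_0)$ independent of $Y$.

This defines a stationary chain. Set $X_k=B_{k-1}+Z_k$, draw $Y_k$ given $X_k$, put $W_k=X_k-Y_k$, draw $B_k$ given $W_k$, and put $V_k=W_k-B_k$. The future depends on the past only through $B_k$, so the $V_k$ are uncorrelated. Therefore
$$\mathrm E\Big(\sum_{k=1}^P(Z_k-Y_k)\Big)^2=\mathrm E\Big(B_P-B_0+\sum_{k=1}^PV_k\Big)^2=P\varepsilon+O(\sqrt P).\tag{16}$$

**Its rates.** Expanding the relative entropies of these bounded perturbations gives, in nats,
$$I(W;B)=m\ln2+\tfrac12c^2\alpha_\tau+O(c^3),\qquad I(X;Y)=r\ln2-\tfrac12c^2\beta_\tau+O(c^3).$$
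By orthogonality of the Hermite polynomials, as $\tau\to0$,
$$\alpha_\tau\to\sum_{k=2}^j\frac{p_k^2}{p^2}\,\frac{(j-k)!\,k!}{v^{j-k}\varepsilon^k}=\frac{j!}{pN_0^j},\qquad\beta_\tau\to\frac{j!}{N^j}.$$
Thus $\beta_\tau/\alpha_\tau\to pa^j$. By (15), we can fix $\tau$ and numbers $\alpha>\alpha_\tau$ and $\beta<\beta_\tau$ with $\beta>(1-a)\alpha$.

Keeping $j$ and $\tau$ fixed, run the construction with $(m,r)$ replaced by
$$m'=m-\frac{c^2\alpha}{2\ln2},\qquad r'=r+\frac{c^2\beta}{2\ln2}.$$
The expansions are locally uniform in the parameters. So for small $c$, the two mutual informations are strictly below $m$ and $r$ bits. At the same time,
$$\ln\frac{\omega(m',r')}{\omega(m,r)}=c^2\Big(\alpha-\frac\beta{1-a}\Big)+O(c^4)<0 .$$
Hence (16) holds with some $\varepsilon'<\varepsilon$ in place of $\varepsilon$.

**A code.** Fix a large $P$ and run $d$ independent copies of the chain, drawing $B_0$ from the seed. Simulate each of its $2P$ channels by rejection sampling, as follows.

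Suppose the channel has mutual information $\iota$ bits and the budget is $\iota''>\iota$ bits per coordinate. Pick $\iota'\in(\iota,\iota'')$. The seed lists $2^{\lfloor\iota''d\rfloor}$ independent draws from the output marginal. The encoder accepts a draw with likelihood ratio $\ell$ with probability $2^{-\iota'd}\ell\,\mathbf 1\{\ell\le2^{\iota'd}\}$. It outputs the first accepted index, or $1$ if there is none. By the law of large numbers for $\ln\ell$, the joint law of input and output is correct up to $o(1)$ in total variation.

The index of $Y_k$ is the message and the index of $B_k$ is the state. Project $\sum_kY_k$ onto the ball of radius $2\sqrt{Pd}$, which contains $\Sigma$ with probability $1-o(1)$. The normalized squared error is then uniformly integrable. By (16), the loss is at most $\varepsilon'+O(P^{-1/2})+o(1)$. This is below $\varepsilon_1=(\varepsilon+\varepsilon')/2$ for large $P$ and all large $d$. ∎

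### A.6 Proof of Theorem 7

Take any $(m,r)$-code and use the notation of Section A.3. Put $\beta=r\ln4$ and
$$F(u)=\frac2{dT}\sum_{k=1}^T\Big(h\big(B_k+\sqrt uZ\mid y_{\le k}\big)-h_1\Big).$$
The terms for $k=0$ and $k=T$ coincide, so the sum may equally run from $0$ to $T-1$. By (P2) and (P3) with $\eta=V_k$,
$$h\big(B_{k-1}+\sqrt{u+1}\,Z\mid y_{<k}\big)\le H_k+h\big(X_k+\sqrt uZ\mid y_{\le k}\big)\le H_k+h\big(B_k+\sqrt uZ\mid y_{\le k}\big)+\frac{|V_k|^2}{2u}.$$
Hence $F(u+1)\le F(u)+\beta+\bar\varepsilon/u$. The entropy power inequality and the convexity of $\ln(e^x+1)$ give $e^{F(u+1)}\ge e^{F(u)}+1$. Together, these imply that for every integer $K\ge1$,
$$e^{F(K+1)}\ge\frac1{\beta+\bar\varepsilon/K},\qquad F(1)\ge F(K+1)-K\beta-\bar\varepsilon(1+\ln K).$$
By (7), $\bar\varepsilon\ge4^{-m-r}e^{F(1)}$. Therefore
$$\bar\varepsilon\ \ge\ \frac{4^{-m}}{\beta+\bar\varepsilon/K}\,\exp\big(-(K+1)\beta-\bar\varepsilon(1+\ln K)\big).$$
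We may assume $\bar\varepsilon\le\omega$. With $K=\lceil\sqrt\omega/r\rceil$, the exponent tends to zero and $\bar\varepsilon/K=o(\beta)$. Thus $\bar\varepsilon\ge(1-o(1))\,4^{-m}/\beta\ge(1-o(1))\,\omega$, uniformly over codes. Lemma 3(a) gives the lower bound, and Theorem 2 gives the upper bound. ∎
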